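\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathbb{P}_{\mathtt{L}}}
\newcommand{\PP}{\mathbb{P}_{\mathtt{P}}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\Pchk}{\check{\mathbb{P}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\est}{\widehat{\theta}_{\star}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of Unbiasedness and Finite Variance for\\[2pt] Parameter Estimation using Diffusion Bridges}}

\vspace{0.3cm}
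Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns the randomized stochastic approximation method of Alvarez and Jasra \cite{aj} for computing the maximum likelihood parameter of a partially observed diffusion. Their main theorem states that the estimator is unbiased and has finite variance when its simulation parameters are suitably chosen. We prove that theorem, with the same assumptions and the same summable step sizes, from three elementary lemmas. No estimate for the coupled conditional particle filter is needed. The proof shows that the estimator is almost surely bounded, and it also applies to backward sampling.
\end{abstract}

\section{Introduction}

Likelihood inference for a diffusion that is observed with noise at discrete times usually incurs two biases: the diffusion is discretized, and the optimization is stopped after finitely many iterations. Awadelkarim, Jasra and Ruzayqat \cite{ub_par} remove both by running Markovian stochastic approximation (MSA) at a random pair of consecutive discretization levels for a random number of iterations, building on the randomization ideas of \cite{mcleish,rhee,vihola}. They prove unbiasedness and leave the variance open. Alvarez and Jasra \cite{aj} combine this scheme with the guided bridges of \cite{schauer}, so that the diffusion coefficient may depend on the parameter. Their Theorem 4.1 asserts both unbiasedness and finite variance.

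The argument in \cite{aj} adapts the analysis of the coupled conditional particle filter by Heng, Houssineau and Jasra \cite{ub_grad}. It follows the particles that share their ancestry at the two levels, introduces sets of well-coupled paths, and bounds the probability of leaving those sets at each iteration. This takes fifteen lemmas, several of whose proofs are referred to earlier papers. We know of no other proof. The closest related result is \cite{jz}, which bounds an asymptotic variance for multilevel MSA with a scalar parameter, under different assumptions.

Our proof works backwards from the limit. In \cite{aj} the step sizes are summable and the iterates at each level are assumed to converge almost surely to a deterministic point. Almost sure convergence survives an absolutely continuous change in the law of one step. Starting from the current iterates, we may therefore replace each later particle filter step by a well-chosen path from the proposal, for which the assumptions compare the two levels directly. Gronwall's inequality then shows that the difference between the levels is already close to its limit. Our contributions are the following:
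\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem 4.1]{aj}.
\item We strengthen finite variance to almost sure boundedness, and allow any summable step sizes.
\item We cover backward sampling, which is implemented in \cite{aj} but not analyzed in its appendix.
\end{itemize}
With summable step sizes the convergence assumption is restrictive, here as in \cite{aj}, and our proof makes full use of it. We give examples showing that the other assumptions alone do not yield a finite variance, and that summability cannot be dropped.

Section \ref{sec:problem} sets out the problem and Section \ref{sec:method} recalls the estimator. Section \ref{sec:theory} states and discusses the assumptions and the theorem. Section \ref{sec:examples} contains the two examples, which the proof does not use. The whole proof is in Appendix \ref{app:math}.

\section{Problem}\label{sec:problem}

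\subsection{Model}

Sections \ref{sec:problem} and \ref{sec:method} restate the setting of \cite{aj} in lighter notation. Let $\Theta\subseteq\R^{d_\theta}$ be open and, for $\theta\in\Theta$, let the $\R^d$-valued process $X$ solve
$$
dX_t=\mu_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,\qquad X_0\sim\nu_\theta .
$$
The data $y_1,\dots,y_T$ are fixed, and $y_k$ has density $g_\theta(y_k|X_k)$ given the diffusion. The aim is to compute the maximizer $\theta_\star$ of the likelihood $p_\theta=\E_\theta[\prod_{k=1}^Tg_\theta(y_k|X_k)]$.

\subsection{Bridging Approach and Time Discretization}

For $l\in\N_0=\N\cup\{0\}$ put $\Delta_l=2^{-l}$. A \emph{path} at level $l$ is a vector $\bz=(x_0,(\bw_k,x_k)_{k=1}^T)$, where $x_k\in\R^d$ and $\bw_k$ lists the Brownian increments on the grid of mesh $\Delta_l$ in $[k-1,k]$. Write $\mathbb{W}^l$ for the law of these increments. Given positive transition densities $\overline f_{\theta,k}$, paths are proposed from
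$$
\Pbar^l_\theta(d\bz)=\nu_\theta(x_0)dx_0\prod_{k=1}^T\mathbb{W}^l(d\bw_k)\,\overline f_{\theta,k}(x_k|x_{k-1})dx_k
$$
and are weighted by
$$
G^l_{\theta,k}(x,\bw,x')=g_\theta(y_k|x')\,R^l_{\theta,k-1,k}\big(C^l_{\theta,k-1,k}(x,\bw,x')\big).
$$
Here $C^l_{\theta,k-1,k}$ is the Euler scheme for a guided bridge from $x$ to $x'$ driven by $\bw$, and $R^l_{\theta,k-1,k}$ is its discretized importance weight \cite[Section 2.3]{aj}. Their formulae play no role below: $G^l_{\theta,k}$ may be any measurable function, differentiable in $\theta$, that satisfies the assumptions of Section \ref{sec:ass}. The discretized likelihood is
$$
p^l_\theta=\int\prod_{k=1}^TG^l_{\theta,k}(x_{k-1},\bw_k,x_k)\,\Pbar^l_\theta(d\bz),
$$
and its maximizer is denoted $\theta^l_\star$. With $\nabla$ the gradient in the parameter, the update direction is
$$
H_l(\theta,\bz)=\nabla\log\nu_\theta(x_0)+\sum_{k=1}^T\nabla\log G^l_{\theta,k}(x_{k-1},\bw_k,x_k).
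$$

\section{Methodology}\label{sec:method}

\subsection{Markov Kernels}

\subsubsection{Conditional Particle Filter}\label{sec:cpf}

Fix a number of particles $N\geq2$. The conditional particle filter \cite{adh} turns a reference path $\bz$ into a new path as follows. Draws for different $i$ are conditionally independent.
\begin{enumerate}
\item Particle $N$ is the reference: $x^N_k=x_k$, $\bw^N_k=\bw_k$ and $a^N_k=N$ for all $k$. For $i<N$ draw $x_0^i\sim\nu_\theta$ and put $a_0^i=i$.
\item For $k=1,\dots,T$ do the following. For $i<N$ draw $(\bw^i_k,x^i_k)\sim\mathbb{W}^l\otimes\overline f_{\theta,k}(\cdot|x_{k-1}^{a^i_{k-1}})$. For $i\leq N$ put $\alpha^i_k=G^l_{\theta,k}(x_{k-1}^{a^i_{k-1}},\bw^i_k,x^i_k)$. If $k<T$, draw for each $i<N$ an index $a^i_k$ with probabilities proportional to $\alpha_k^1,\dots,\alpha_k^N$.
\item Draw $j_T$ with probabilities proportional to $\alpha^1_T,\dots,\alpha^N_T$. For $k=T-1,\dots,1$ use one of two rules.
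\begin{itemize}
\item[\textbf{(F)}] Ancestor tracing: put $j_k=a_k^{j_{k+1}}$.
\item[\textbf{(B)}] Backward sampling \cite{whiteley}: draw $j_k$ with probabilities proportional to
$$
\beta^i_k=\alpha^i_k\,\overline f_{\theta,k+1}(x_{k+1}^{j_{k+1}}|x^i_k)\,G^l_{\theta,k+1}(x^i_k,\bw_{k+1}^{j_{k+1}},x_{k+1}^{j_{k+1}}),\qquad i\leq N.
$$
\end{itemize}
\item Return $(x_0^{j_1},(\bw_k^{j_k},x_k^{j_k})_{k=1}^T)$.
\end{enumerate}
Under either rule, the law of the output is written $K_{\theta,l}(\bz,\cdot)$.

\subsubsection{Coupled Conditional Particle Filter}

Let $l\in\N$ and $\phi=(\theta,\bar\theta)\in\Theta^2$. We are given a coupling $\check\nu_\phi$ of $\nu_\theta$ and $\nu_{\bar\theta}$, and couplings $\check f_{\phi,k}(\cdot|x,\bar x)$ of $\overline f_{\theta,k}(\cdot|x)$ and $\overline f_{\bar\theta,k}(\cdot|\bar x)$. Summing fine increments in pairs gives a coupling $\check{\mathbb{W}}^l$ of $\mathbb{W}^l$ and $\mathbb{W}^{l-1}$. Thus
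$$
\Pchk^l_\phi(d(\bz,\bar\bz))=\check\nu_\phi(d(x_0,\bar x_0))\prod_{k=1}^T\check{\mathbb{W}}^l(d(\bw_k,\bar\bw_k))\,\check f_{\phi,k}(d(x_k,\bar x_k)|x_{k-1},\bar x_{k-1})
$$
is a coupling of $\Pbar^l_\theta$ and $\Pbar^{l-1}_{\bar\theta}$.

The kernel $\check K_{\phi,l}$ of \cite[Algorithm 4]{aj} runs the filters for $(\theta,l)$ and $(\bar\theta,l-1)$ together. It draws particles from the couplings above and draws each pair of indices from a maximal coupling. Our proof uses only that $\check K_{\phi,l}((\bz,\bar\bz),\cdot)$ has marginals $K_{\theta,l}(\bz,\cdot)$ and $K_{\bar\theta,l-1}(\bar\bz,\cdot)$, which holds by construction.

\subsection{Final Approach}

Fix positive step sizes $(\gamma_n)_{n\in\N}$ and a starting point $\theta_0\in\Theta$. MSA at level $l$ is the time-inhomogeneous Markov chain with $\theta^l_0=\theta_0$, $\bZ^{0,l}\sim\Pbar^l_{\theta_0}$ and
\begin{equation}\label{eq:msa}
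\bZ^{n,l}\sim K_{\theta^l_{n-1},l}(\bZ^{n-1,l},\cdot),\qquad
\theta^l_n=\theta^l_{n-1}+\gamma_nH_l(\theta^l_{n-1},\bZ^{n,l}).
\end{equation}
The recursion is defined only within $\Theta$, so convergence of the iterates includes that they never leave $\Theta$.

For $l\in\N$, levels $l$ and $l-1$ are run jointly. The initial paths are drawn from $\Pchk^l_{(\theta_0,\theta_0)}$ and later paths from $\check K_{\phi,l}$, with $\phi$ the current pair of parameters. Each of the two components, $(\theta^l_n,\bZ^{n,l})_n$ and $(\bar\theta^{l-1}_n,\bar\bZ^{n,l-1})_n$, then has the law of \eqref{eq:msa} at its own level. Put
$$
D^0_n=\theta^0_n,\qquad D^l_n=\theta^l_n-\bar\theta^{l-1}_n\quad(l\in\N).
$$
Given natural numbers $N_0<N_1<\cdots$, put
$$
\xi_{l,0}=D^l_{N_0},\qquad \xi_{l,p}=D^l_{N_p}-D^l_{N_{p-1}}\quad(p\in\N).
$$
Let $\PL$ and $\PP$ be positive probability mass functions on $\N_0$. The method of \cite[Algorithm 5]{aj} draws $l\sim\PL$ and $p\sim\PP$ independently, runs $N_p$ iterations, and returns
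\begin{equation}\label{eq:est}
\est=\frac{\xi_{l,p}}{\PL(l)\PP(p)}.
\end{equation}

\section{Theory}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

We list the assumptions of \cite{aj} with their original numbering. Let $(X_0,\bar X_0)\sim\check\nu_\phi$, $(X',\bar X')\sim\check f_{\phi,k}(\cdot|x,\bar x)$ and $(\bW,\bar\bW)\sim\check{\mathbb{W}}^l$ be independent, and let $\|\cdot\|_r$ be the $L_r$ norm. The inequalities are required for every $r\in[1,\infty)$. The constant $C<\infty$ may depend on $r$ and $T$, but not on $\phi=(\theta,\bar\theta)$, $x$, $\bar x$, $x'$, $\bw$, $k$, $l$ or $n$.

\begin{itemize}
\item[\textbf{(A1)}]
(i) $\|X_0\|_r\leq C$.\\
(ii) $\|X'\|_r\leq C(1+\|x\|)$.\footnote{In \cite{aj} the bound is $C\|x\|$, which a density cannot satisfy at $x=0$. We have weakened it; the proof uses neither form.}\\
(iii) $\|X_0-\bar X_0\|_r+\|\nabla\log\nu_\theta(X_0)-\nabla\log\nu_{\bar\theta}(\bar X_0)\|_r\leq C\|\theta-\bar\theta\|$.\\
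(iv) $\|X'-\bar X'\|_r\leq C(\|\theta-\bar\theta\|+\|x-\bar x\|)$.
\item[\textbf{(A2)}] $C^{-1}\leq G^l_{\theta,k}(x,\bw,x')\leq C$.
\item[\textbf{(A3)}] For $l\in\N$, each of the following is at most $C(\Delta_l^{1/2}+\|\theta-\bar\theta\|+\|x-\bar x\|)$:\\
(i) $\|G^l_{\theta,k}(x,\bW,X')-G^{l-1}_{\bar\theta,k}(\bar x,\bar\bW,\bar X')\|_r$;\\
(ii) $\|\nabla\log G^l_{\theta,k}(x,\bW,X')-\nabla\log G^{l-1}_{\bar\theta,k}(\bar x,\bar\bW,\bar X')\|_r$.
\item[\textbf{(A4)}] $\|\nabla\log\nu_\theta(x)\|\leq C$ and $\|\nabla\log G^l_{\theta,k}(x,\bw,x')\|\leq C$.
\item[\textbf{(A5)}] The states in $\bZ^{n,l}$ and $\bar\bZ^{n,l}$ satisfy $\sum_{k=0}^T\E[\|X^{n,l}_k\|+\|\bar X^{n,l}_k\|]\leq C$.
\item[\textbf{(A6)}]
(i) $p_\theta$ has the unique maximizer $\theta_\star$, which is a critical point.\\
(ii) Each $p^l_\theta$ has the unique maximizer $\theta^l_\star$, which is a critical point, and $\theta^l_\star\to\theta_\star$ as $l\to\infty$.\\
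(iii) For each $l\in\N_0$, the chain \eqref{eq:msa} satisfies $\theta^l_n\to\theta^l_\star$ almost surely as $n\to\infty$.
\end{itemize}

\subsubsection{Discussion of Assumptions}

Assumption (A6)(iii) depends on the step sizes. The proof in \cite{aj} chooses
\begin{equation}\label{eq:steps}
\gamma_n=(n+1)^{-(2+\kappa)},\qquad\kappa>0,
\end{equation}
and needs (A6)(iii) for that choice in order to identify the mean of $\est$. We read the assumption in the same way: it holds for the step sizes with which the algorithm is run.

For summable step sizes this is a strong condition. The iterates can travel only a bounded distance, and the noise of the early iterations must nevertheless cancel exactly. The usual convergence theorems for stochastic approximation require $\sum_n\gamma_n=\infty$ and do not provide it, and we do not claim that it holds for the models simulated in \cite{aj}.

Our proof uses (A1)(iii)--(iv) and (A3)(ii) with $r=1$ only, together with (A4) and the two limits in (A6). From (A2) it uses only that the weights are positive and finite. The remaining conditions are not needed.

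\subsection{Main Result}

The theorem below is proved in Appendix \ref{app:math}. Taking the step sizes \eqref{eq:steps} and rule \textbf{(F)} gives \cite[Theorem 4.1]{aj}.

\begin{theorem}\label{theo:main}
Let $(\gamma_n)_{n\in\N}$ be positive and summable, and assume (A1--6). Under either rule \textbf{(F)} or rule \textbf{(B)}, one can choose $\PL$, $\PP$ and $(N_p)_{p\in\N_0}$ so that $\|\est\|$ is almost surely bounded by a constant and, for every $j\in\{1,\dots,d_\theta\}$,
$$
\E[\est^j]=\theta^j_\star,\qquad \E[\{\est^j\}^2]<\infty .
$$
\end{theorem}

\subsection{Implication of Main Result}

Write $\Gamma_n=\sum_{m>n}\gamma_m$ and $N_{-1}=0$. The proof provides $n_0\in\N$ and $C<\infty$ such that, whenever $N_0\geq n_0$,
\begin{equation}\label{eq:mixed}
\|\xi_{l,p}\|\leq C\Delta_l^{1/2}\,\Gamma_{N_{p-1}}\quad\text{almost surely, for all }(l,p)\in\N_0^2.
\end{equation}
For the step sizes \eqref{eq:steps}, $\Gamma_n$ is of order $(n+1)^{-(1+\kappa)}$. One may therefore take $N_p=n_0+p$, $\PP(p)\propto(p+1)^{-(1+\kappa)}$ and $\PL(l)\propto\Delta_l^{\vartheta}$ with any $\vartheta\in(0,\frac12]$. Apart from the shift in $N_p$, this includes the choices made in \cite{aj}.

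The bound \eqref{eq:mixed} holds for every coupling of the two filters. This reflects the strength of (A6)(iii) and is no reason to neglect the coupling in practice. The step sizes $\gamma_n=(n+1)^{-1}$, which are recommended in \cite[Section 4.3]{aj} on the basis of a conjectured bound, are covered neither there nor here.

\section{Examples}\label{sec:examples}

In the two examples below the weights are prescribed directly and are not claimed to arise from a bridge. They show what cannot be deduced from the listed assumptions alone.

Take $T=d=d_\theta=1$ and $N=2$. Let $\nu_\theta$ and $\overline f_{\theta,1}(\cdot|x)$ be standard normal, and couple them by using identical draws, so that (A1) holds. Put $p_\theta=\lim_lp^l_\theta$. At each iteration a chain either keeps its path or accepts one new proposal. Under (A2), each option has conditional probability at least some fixed $\varepsilon>0$. Hence $\E|X^{n,l}_k|\leq(1-\varepsilon)\E|X^{n-1,l}_k|+1$, which gives (A5). Under the maximal coupling, each option is also taken by both chains together with conditional probability at least $\varepsilon$. Finally, for any $\PL$, $\PP$ and $(N_p)$,
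\begin{equation}\label{eq:lower}
\E|\est|=\sum_{l,p}\E|\xi_{l,p}|\geq\sum_l\sup_p\E|D^l_{N_p}| .
\end{equation}

\subsection{The Variance Bound Needs the Convergence Assumption}

Use the step sizes \eqref{eq:steps}, with $\Theta=(-2,2)$ and $\theta_0=0$. Let $u$ be the standard normal distribution function evaluated at $x'$, so that $u$ is uniform on $(0,1)$ under the proposal. Let $\psi$ be smooth and supported in $[-\frac14,\frac14]$, with $|\psi'|\leq1=\psi'(0)$. With $\delta_l=2^{-l^2}$, set
$$
\log G^l_{\theta,1}=u\sin\theta+(-1)^l\delta_l\,\psi\Big(\frac{\theta-\gamma_1u}{\delta_l}\Big),
\qquad\text{so that}\qquad
H_l=u\cos\theta+(-1)^l\psi'\Big(\frac{\theta-\gamma_1u}{\delta_l}\Big).
$$
Then (A2) and (A4) hold, and the iterates stay in $\Theta$ because $|H_l|\leq2$ and $\Gamma_0<1$. For fixed $\theta$, the terms involving $\psi$ vanish outside an event of proposal probability at most $\delta_l/\gamma_1$. Since $\delta_{l-1}^{1/r}=O(\Delta_l^{1/2})$ for every $r$, (A3) holds. For $\theta\geq\frac12$ we have $p^l_\theta=p_\theta=\int_0^1e^{u\sin\theta}du$, while for $\theta<\frac12$ we have $p^l_\theta\leq2e^{1/4}(e^{1/2}-1)<e-1$. Thus (A6)(i)--(ii) hold with $\theta^l_\star=\theta_\star=\pi/2$.

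Fix $n\geq2$. With probability at least $\varepsilon^n-2n\delta_{l-1}/\gamma_1$, both chains accept the proposal at iterations $1,3,4,\dots,n$, both keep their path at iteration $2$, and the $\psi'$ terms vanish for all these proposals at the moment they are made. On this event $\theta^l_1=\bar\theta^{l-1}_1=\gamma_1u$, where $u$ belongs to the path that is kept. Hence $|D^l_2|=2\gamma_2$, and $|D^l_m|\geq(1-\gamma_m)|D^l_{m-1}|$ for $3\leq m\leq n$. It follows that $\liminf_l\E|D^l_n|>0$, and \eqref{eq:lower} gives $\E|\est|=\infty$.

So every assumption other than (A6)(iii) can hold while $\est$ is not even integrable. The variance calculation in \cite{aj} invokes only (A1--5). The step that fails for these weights is \cite[Lemma A.13]{aj}, which compares the two levels at updated parameters. Those depend on the path, whereas (A3) concerns fixed parameters. Our proof applies (A3) only at deterministic parameters.

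\subsection{Summability Cannot Be Dropped}

Take $\Theta=\R$ and $\theta_0=1$. The function $h(t)=\operatorname{sgn}(t)2^{-1/|t|}$, with $h(0)=0$, is bounded, Lipschitz and strictly increasing. Put $t_l=(-1)^l/(l+1)$, so that $|h(t_l)|=\Delta_l/2$, and set
$$
\log G^l_{\theta,1}=c\int_0^\theta\{h(t_l)-h(t)\}e^{-t^2}dt,
$$
with $c>0$ so small that every $H_l$ is $\frac12$-Lipschitz. Then (A1--5) and (A6)(i)--(ii) hold, with $\theta^l_\star=t_l$ and $\theta_\star=0$.

Let $\gamma_n\in(0,1]$ and $\sum_n\gamma_n=\infty$. The iterates are deterministic and move towards $t_l$ without crossing it. Their limit must be a zero of $H_l$, so it is $t_l$, and (A6)(iii) holds as well. Yet \eqref{eq:lower} gives $\E|\est|\geq\sum_{l\geq1}|t_l-t_{l-1}|=\infty$.

\appendix

\section{Mathematical Results}\label{app:math}

\subsection{Structure}

The hypotheses of Theorem \ref{theo:main} are in force throughout. Appendix \ref{app:one} gives two facts about a single iteration. Appendix \ref{app:msa} uses them to bound the difference between levels, and Appendix \ref{app:main} deduces the theorem. Recall that $\Gamma_n=\sum_{m>n}\gamma_m$ decreases to $0$. By (A4) there is a constant $B$ with $\|H_l(\theta,\bz)\|\leq B$ for all $l$, $\theta$ and $\bz$.

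\subsection{Results for a Single Iteration}\label{app:one}

The first lemma is a qualitative version of the minorization of the conditional particle filter in \cite{alv,ldm}. The second is a first-moment version of \cite[Lemma A.9]{aj} that allows two different parameters. We prove both directly.

\begin{lem}\label{lem:ac}
For all $l$, $\theta$ and $\bz$, every null set of $K_{\theta,l}(\bz,\cdot)$ is a null set of $\Pbar^l_\theta$.
\end{lem}

\begin{proof}
Draw $\bZ'=(X'_0,(\bW'_k,X'_k)_{k=1}^T)\sim\Pbar^l_\theta$ in advance. Run the filter with $x^1_0=X'_0$, and with $(\bw^1_k,x^1_k)=(\bW'_k,X'_k)$ as long as $a^1_0=\dots=a^1_{k-1}=1$. Use fresh randomness for every other draw. Each draw has its prescribed law given the earlier ones, so the output has law $K_{\theta,l}(\bz,\cdot)$.

Let $E$ be the event that all the $a^1_k$ and all the $j_k$ equal $1$. On $E$ the output is $\bZ'$. The weights $\alpha^i_k$ and $\beta^i_k$ are positive and finite, so each randomly drawn index equals $1$ with positive probability, given $\bZ'$ and the earlier draws. Hence $\mathbb{P}(E|\bZ')>0$ almost surely, under either rule. If $K_{\theta,l}(\bz,S)=0$, then $\E[\mathbb{I}_S(\bZ')\mathbb{P}(E|\bZ')]=0$, and so $\Pbar^l_\theta(S)=0$.
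\end{proof}

\begin{lem}\label{lem:lip}
There is a constant $L$ such that, for all $l\in\N$ and $\phi=(\theta,\bar\theta)\in\Theta^2$,
$$
\int\|H_l(\theta,\bz)-H_{l-1}(\bar\theta,\bar\bz)\|\,\Pchk^l_\phi(d(\bz,\bar\bz))\leq L\big(\Delta_l^{1/2}+\|\theta-\bar\theta\|\big).
$$
\end{lem}

\begin{proof}
Under $\Pchk^l_\phi$, (A1)(iii)--(iv) and induction on $k$ give $\E\|X_k-\bar X_k\|\leq C\|\theta-\bar\theta\|$ for $0\leq k\leq T$. The difference $H_l-H_{l-1}$ is a sum of $T+1$ terms. Bound the term involving $\nu$ by (A1)(iii). For the $k$th of the others, condition on $(X_{k-1},\bar X_{k-1})$, apply (A3)(ii), and use the bound on $\E\|X_{k-1}-\bar X_{k-1}\|$.
\end{proof}

\subsection{Results for the Stochastic Approximation}\label{app:msa}

Put $D^0_\star=\theta^0_\star$ and $D^l_\star=\theta^l_\star-\theta^{l-1}_\star$ for $l\in\N$.

\begin{lem}\label{lem:main}
There are $n_0\in\N$ and $C<\infty$ such that, for all $l\in\N_0$ and $n\geq n_0$,
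$$
\|D^l_\star\|\leq C\Delta_l^{1/2}\qquad\text{and}\qquad\|D^l_n-D^l_\star\|\leq C\Delta_l^{1/2}\,\Gamma_n\quad\text{almost surely.}
$$
\end{lem}

\begin{proof}
Let $q^l_n(\theta,\bz)$ be the probability that the iterates \eqref{eq:msa}, started from $(\theta,\bz)$ at time $n$, converge to $\theta^l_\star$. It is $0$ for $\theta\notin\Theta$. Define the deterministic sets
$$
\sA^l_n=\{\theta\in\Theta:\ q^l_n(\theta,\bz)=1\text{ for some }\bz\}.
$$
They have three properties.
\begin{itemize}
\item[(a)] \emph{$\theta^l_n\in\sA^l_n$ almost surely; in particular $\theta_0\in\sA^l_0$.} Indeed, $\E[q^l_n(\theta^l_n,\bZ^{n,l})]=1$ by (A6)(iii) and the Markov property. The same holds for $\bar\theta^l_n$.
\item[(b)] \emph{If $\theta\in\sA^l_n$, then $\|\theta-\theta^l_\star\|\leq B\Gamma_n$.} Indeed, the steps after time $n$ have total length at most $B\Gamma_n$.
\item[(c)] \emph{If $\theta\in\sA^l_n$, then $\theta+\gamma_{n+1}H_l(\theta,\bz')\in\sA^l_{n+1}$ for $\Pbar^l_\theta$-almost every $\bz'$.} Indeed, for some $\bz$,
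$$
1=q^l_n(\theta,\bz)=\int q^l_{n+1}\big(\theta+\gamma_{n+1}H_l(\theta,\bz'),\bz'\big)\,K_{\theta,l}(\bz,d\bz').
$$
The integrand thus equals $1$ almost everywhere for $K_{\theta,l}(\bz,\cdot)$, and so for $\Pbar^l_\theta$ by Lemma \ref{lem:ac}.
\end{itemize}
The case $l=0$ of the lemma follows from (a) and (b). Let $l\in\N$.

Fix $n\in\N_0$ and any pair $(\eta_n,\bar\eta_n)\in\sA^l_n\times\sA^{l-1}_n$. We extend it to a deterministic sequence $(\eta_m,\bar\eta_m)\in\sA^l_m\times\sA^{l-1}_m$, $m\geq n$, whose differences $v_m=\eta_m-\bar\eta_m$ satisfy
\begin{equation}\label{eq:step}
\|v_{m+1}-v_m\|\leq L\gamma_{m+1}\big(\Delta_l^{1/2}+\|v_m\|\big).
\end{equation}
Given $(\eta_m,\bar\eta_m)$, draw $(\bz,\bar\bz)\sim\Pchk^l_{(\eta_m,\bar\eta_m)}$ and consider
$$
\eta_{m+1}=\eta_m+\gamma_{m+1}H_l(\eta_m,\bz),\qquad
\bar\eta_{m+1}=\bar\eta_m+\gamma_{m+1}H_{l-1}(\bar\eta_m,\bar\bz).
$$
By (c), this pair lies in $\sA^l_{m+1}\times\sA^{l-1}_{m+1}$ almost surely. By Lemma \ref{lem:lip}, \eqref{eq:step} holds in expectation, and hence with positive probability. Fix one outcome with both properties.

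By \eqref{eq:step}, the numbers $b_m=\Delta_l^{1/2}+\|v_n\|+\|v_m-v_n\|$ satisfy $b_{m+1}\leq(1+L\gamma_{m+1})b_m$, so $b_m\leq e^{L\Gamma_n}b_n$. By (b), $v_m\to D^l_\star$. Letting $m\to\infty$ and writing $\rho_n=e^{L\Gamma_n}-1$, we obtain
\begin{equation}\label{eq:key}
\|v_n-D^l_\star\|\leq\rho_n\big(\Delta_l^{1/2}+\|v_n\|\big)\qquad\text{for every }(\eta_n,\bar\eta_n)\in\sA^l_n\times\sA^{l-1}_n.
\end{equation}

Property (a) lets us use \eqref{eq:key} twice. For $n=0$ and the pair $(\theta_0,\theta_0)$, it gives $\|D^l_\star\|\leq\rho_0\Delta_l^{1/2}$, which is the first claim. For the pair $(\theta^l_n,\bar\theta^{l-1}_n)$, it then gives, almost surely,
$$
\|D^l_n-D^l_\star\|\leq\rho_n\big\{(1+\rho_0)\Delta_l^{1/2}+\|D^l_n-D^l_\star\|\big\}.
$$
Choose $n_0\in\N$ with $\rho_{n_0}\leq\frac12$. For $n\geq n_0$ we get $\|D^l_n-D^l_\star\|\leq2(1+\rho_0)\rho_n\Delta_l^{1/2}$. Since $\rho_n\leq Le^{L\Gamma_0}\Gamma_n$, the second claim follows.
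\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}\label{app:main}

\begin{proof}
Since $\Gamma_n\to0$, we can choose $n_0\leq N_0<N_1<\cdots$ with $\sum_p\Gamma_{N_p}<\infty$. With $N_{-1}=0$, take
$$
\PL(l)\propto\Delta_l^{1/2},\qquad\PP(p)\propto\Gamma_{N_{p-1}}.
$$
By Lemma \ref{lem:main} and the triangle inequality, almost surely $\|\xi_{l,0}\|\leq C(1+\Gamma_0)\Delta_l^{1/2}$ and $\|\xi_{l,p}\|\leq2C\Delta_l^{1/2}\Gamma_{N_{p-1}}$ for $p\in\N$. This is \eqref{eq:mixed}, with a larger constant. Hence the estimator \eqref{eq:est} is almost surely bounded by a constant, and its second moments are finite.

The same bounds make the following double series absolutely convergent. Telescoping in $p$ by Lemma \ref{lem:main}, and then in $l$ by (A6)(ii), gives
\[
\E[\est]=\sum_{l\geq0}\sum_{p\geq0}\E[\xi_{l,p}]
=\sum_{l\geq0}\lim_{p\to\infty}\E[D^l_{N_p}]
=\sum_{l\geq0}D^l_\star
=\lim_{l\to\infty}\theta^l_\star=\theta_\star.\qedhere
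\]
\end{proof}

\end{document}
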